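\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{{\mathcal{M}}}
\newcommand{\Mp}{{\mathcal{M}'}}
\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\fto}{\Rightarrow}
\newcommand{\fPDL}{\mathit{fPDL}_{\otimes}}
\newcommand{\fK}{\mathit{fK}_{\otimes}}
\newcommand{\fKx}{\mathit{fK}}
\newcommand{\Pos}{\mathit{Pos}}

\title{A short proof of the Hennessy--Milner theorem\\ for fuzzy directed simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen proved that positive modal formulas determine the greatest fuzzy directed simulation between two image-finite fuzzy Kripke models, over any linear and complete residuated lattice with a right-continuous multiplication. We give a shorter, self-contained proof under the same assumptions. It obtains the forth and back conditions as two instances of one identity, whose proof involves no modal reasoning. The preservation half becomes a brief calculation with fuzzy relations, which also covers positive formulas of fuzzy propositional dynamic logic and does not need witnessed models. We further show that multiplication by truth constants can be dropped from the language of the theorem exactly when the multiplication of the lattice is its meet, which answers a question of Nguyen.
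\end{abstract}

\section{Introduction}

A Hennessy--Milner theorem says that two ways of comparing states agree on image-finite systems: matching their transitions, and evaluating modal formulas at them~\cite{HM}. For modal logic without negation, the appropriate matching is the directed simulation of Kurtonina and de Rijke~\cite{KR}. It transfers propositions in one direction and matches transitions in both.

Many such theorems are known for fuzzy systems. Fuzzy bisimulations have been characterized over the G\"odel structure~\cite{Fan}, linear Heyting algebras~\cite{SCI}, and residuated lattices~\cite{NBis}. Crisp directed simulations between fuzzy transition systems are treated in~\cite{NN}, and behavioral distances in~\cite{BW,WSPK,WS,BGKM,FGH}. Fuzzy directed simulations were introduced by Nguyen~\cite{N}, whose central result~\cite[Theorem~3.7]{N} is a Hennessy--Milner theorem for them.

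\subsection{Motivation}

The proof in~\cite{N} is the only one we know for that theorem in its full generality. It first shows that positive formulas are preserved, by an induction that selects states attaining suprema and infima and rewrites nested residua with a list of auxiliary laws. It then establishes the forth and back conditions by two different arguments by contradiction. Each has its own appeal to continuity and its own construction of a distinguishing formula. Our aim is to replace these two arguments with one, and to remove the witnesses and the list of laws from the induction.

\subsection{Our contributions}

We reprove the theorem as stated in~\cite{N}: the models are image-finite, and the residuated lattice is linear and complete with a right-continuous multiplication. Let $Z(x,x')$ be the degree to which positive formulas transfer from a state $x$ of $\M$ to a state $x'$ of $\Mp$. We view $Z$ as a matrix and show that, for fuzzy sets $f$ and $g$ with finite support,
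\[
f \circ Z \circ g \;=\; \bigwedge\{\theta^\Mp \circ g \mid \theta \text{ is positive and } f \leq \theta^\M\}.
\]
When $f$ is a single state and $g$ is a fuzzy set of successors, this gives the forth condition. Exchanging the two roles gives the back condition. The argument is direct and uses continuity once.

The preservation half takes one line for each modality. It holds for arbitrary models, so it also yields~\cite[Theorem~3.4 and Corollary~3.8]{N} without the assumption that the models are witnessed. As a complement, we settle the question raised after~\cite[Corollary~3.8]{N}: the constructor $a \otimes \varphi$ is indispensable for the Hennessy--Milner theorem unless $\otimes$ is the meet.

Several ingredients come from earlier work. The formulas $\varphi^\M(y) \to \varphi$ and the use of weighted disjunctions occur in the proof in~\cite{N}, which builds on~\cite{NBis}. We arrange them as a join of meets, as in the lattice version of the Stone--Weierstrass theorem. Using such an approximation step for a quantitative Hennessy--Milner theorem is an idea found in~\cite{BW,WSPK,FGH}, and testing simulation conditions on predicates is found in~\cite{GS}. Expressing simulations by inequalities between composed fuzzy relations follows \'Ciri\'c et al.~\cite{CIDB}; see also~\cite{Fan,SCI} and~\cite[Proposition~3.3]{NBis}. What we add is the reduction of both conditions to the identity above. No result of the cited works is used in our proofs.

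\subsection{The structure of this work}

Section~\ref{sec:prel} fixes the notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} sums up. Their proofs are collected in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

We work in the setting of~\cite{N} and recall only what is needed.

\subsection{Residuated lattices and fuzzy sets}

Throughout, $\tuple{L,\leq,\otimes,\fto,0,1}$ is a \emph{linear and complete residuated lattice}. This means that $L$ is a complete chain with bounds $0$ and $1$, that $\tuple{L,\otimes,1}$ is a commutative monoid, and that
\begin{equation}\label{eq:adj}
a \otimes b \leq c \quad\text{iff}\quad a \leq (b \fto c).
\end{equation}
It is immediate from~\eqref{eq:adj} that $a \otimes (a \fto b) \leq b$, that $(a \fto b) = 1$ iff $a \leq b$, and that $\otimes$ distributes over arbitrary joins. In particular, $\otimes$ is monotone and $a \otimes 0 = 0$.

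The multiplication is \emph{right-continuous} if $a \otimes \bigwedge T = \bigwedge_{t \in T}(a \otimes t)$ for every $a \in L$ and non-empty $T \subseteq L$. In that case, for every $b \in L$,
\begin{equation}\label{eq:cont}
b \vee \Big(a \otimes \bigwedge T\Big) = \bigwedge_{t \in T}\big(b \vee (a \otimes t)\big).
\end{equation}
Indeed, $b \vee \bigwedge S = \bigwedge_{s \in S}(b \vee s)$ holds in any complete chain: both sides equal $b$ if $s \leq b$ for some $s \in S$, and both equal $\bigwedge S$ otherwise.

A \emph{fuzzy set} is a map $f : X \to L$, and its \emph{support} is $\{x \mid f(x) > 0\}$. We write $\{x\!:\!a\}$ for the fuzzy set with value $a$ at $x$ and $0$ elsewhere. A \emph{fuzzy relation} is a map $R : X \times Y \to L$, with \emph{converse} $R^-(y,x) = R(x,y)$. Order and joins are pointwise. \emph{Composition} is the matrix product
\[
(R \circ S)(x,z) = \bigvee_{y} R(x,y) \otimes S(y,z).
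\]
A fuzzy set acts as a row vector at the left end of a product and as a column vector at the right end. Thus $f \circ R = R^- \circ f$, and
\[
f \circ g = \bigvee_x f(x) \otimes g(x), \qquad
f \circ R \circ g = \bigvee_{x,y} f(x) \otimes R(x,y) \otimes g(y).
\]
Because $\otimes$ distributes over joins, composition is associative, monotone, and distributes over joins.

\subsection{Fuzzy modal logics}

Fix non-empty sets $\Sigma_A$ of \emph{actions} and $\Sigma_P$ of \emph{propositions}. With $\varrho \in \Sigma_A$, $p \in \Sigma_P$ and $a \in L$, the \emph{positive programs} and \emph{positive formulas} of the logic $\fPDL$ are given by
\begin{align*}
\alpha &::= \varrho \mid \alpha \circ \alpha \mid \alpha \cup \alpha \mid \alpha^*,\\
\varphi &::= a \mid p \mid \varphi \wedge \varphi \mid \varphi \vee \varphi \mid a \otimes \varphi \mid a \to \varphi \mid \tuple{\alpha}\varphi \mid [\alpha]\varphi.
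\end{align*}
The fragment $\fK$ admits only actions as programs, and $\Pos$ denotes its set of positive formulas. Omitting $a \otimes \varphi$ as well gives $\fKx$. An empty conjunction is $1$ and an empty disjunction is $0$.

A \emph{fuzzy Kripke model} $\M$ consists of a non-empty set $\Delta^\M$ of states, fuzzy sets $p^\M$ on $\Delta^\M$, and fuzzy relations $\varrho^\M$ on $\Delta^\M$. It is \emph{image-finite} if every $\varrho^\M(x,\cdot)$ has finite support. Programs are interpreted by
\[
(\alpha \circ \beta)^\M = \alpha^\M \circ \beta^\M, \qquad
(\alpha \cup \beta)^\M = \alpha^\M \vee \beta^\M, \qquad
(\alpha^*)^\M = \bigvee_{n \geq 0} (\alpha^\M)^n,
\]
where the zeroth power is the identity relation. The formula $a$ has value $a$ everywhere. The connectives $\wedge,\vee,\otimes,\to$ are interpreted pointwise by $\wedge,\vee,\otimes,\fto$, and
\[
(\tuple{\alpha}\varphi)^\M = \alpha^\M \circ \varphi^\M, \qquad
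([\alpha]\varphi)^\M(x) = \bigwedge_{y}\big(\alpha^\M(x,y) \fto \varphi^\M(y)\big).
\]
By~\eqref{eq:adj}, for every fuzzy set $h$ on $\Delta^\M$,
\begin{equation}\label{eq:box}
h \leq ([\alpha]\varphi)^\M \quad\text{iff}\quad h \circ \alpha^\M \leq \varphi^\M.
\end{equation}

\section{Fuzzy directed simulations and positive formulas}\label{sec:main}

Let $\M$ and $\Mp$ be fuzzy Kripke models. The variables $x,y$ range over $\Delta^\M$, and $x',y'$ over $\Delta^\Mp$. Following~\cite{N}, a \emph{fuzzy directed simulation} between $\M$ and $\Mp$ is a fuzzy relation $R : \Delta^\M \times \Delta^\Mp \to L$ such that, for all $p$, $\varrho$, $x$ and $x'$,
\begin{gather}
R(x,x') \leq \big(p^\M(x) \fto p^\Mp(x')\big), \label{eq:atom}\\
\forall y\ \exists y'\quad R(x,x') \otimes \varrho^\M(x,y) \leq \varrho^\Mp(x',y') \otimes R(y,y'), \label{eq:forth}\\
\forall y'\ \exists y\quad R(x,x') \otimes \varrho^\Mp(x',y') \leq \varrho^\M(x,y) \otimes R(y,y'). \label{eq:back}
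\end{gather}
We call~\eqref{eq:forth} and~\eqref{eq:back} the \emph{forth} and \emph{back} conditions. The letter $Z$ is reserved for the fuzzy relation
\[
Z(x,x') = \bigwedge_{\varphi \in \Pos}\big(\varphi^\M(x) \fto \varphi^\Mp(x')\big).
\]

The first theorem is the preservation property. In~\cite[Theorem~3.4]{N} it is proved for \emph{witnessed} models, that is, those in which the suprema and infima in the semantics are attained.

\begin{theorem}\label{thm:pres}
Let $R$ be a fuzzy directed simulation between arbitrary fuzzy Kripke models $\M$ and $\Mp$. Then $R(x,x') \leq \big(\varphi^\M(x) \fto \varphi^\Mp(x')\big)$ for all $x,x'$ and every positive formula $\varphi$ of $\fPDL$.
\end{theorem}

In particular, every fuzzy directed simulation lies below $Z$. To show that $Z$ is itself one, we use the following lemma. Its proof needs only that $\Pos$ contains the constants and is closed under the four propositional constructors.

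\begin{lemma}\label{lem:key}
Assume that $\otimes$ is right-continuous. If $f : \Delta^\M \to L$ and $g : \Delta^\Mp \to L$ have finite support, then
\[
f \circ Z \circ g \;=\; \bigwedge\{\theta^\Mp \circ g \mid \theta \in \Pos,\ f \leq \theta^\M\}.
\]
\end{lemma}

Two applications of the lemma give the main theorem.

\begin{theorem}[Nguyen~{\cite[Theorem~3.7]{N}}]\label{thm:HM}
If $\otimes$ is right-continuous and $\M$ and $\Mp$ are image-finite, then $Z$ is the greatest fuzzy directed simulation between $\M$ and $\Mp$.
\end{theorem}

Taking $R = Z$ in Theorem~\ref{thm:pres}, we obtain~\cite[Corollary~3.8]{N} for models that need not be witnessed.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:HM}, the relation $Z$ does not change when $\varphi$ ranges over all positive formulas of $\fPDL$ in its definition.
\end{corollary}

Like the original proof, ours uses the constructor $a \otimes \varphi$. Nguyen left open whether it can be avoided. If $\otimes = \wedge$, it can, since $a \otimes \varphi$ is then equivalent to $a \wedge \varphi$. The next proposition, which plays no part in the proofs of the preceding results, shows that this is the only such case. It applies, for instance, to the product and \L{}ukasiewicz structures.

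\begin{proposition}\label{prop:tensor}
Assume that $\otimes \neq \wedge$, and define $Z_0$ like $Z$, but using only positive formulas of $\fKx$. There are models $\M$ and $\Mp$, with two states each, for which $Z_0$ is not a fuzzy directed simulation.
\end{proposition}

\section{Conclusions}\label{sec:conc}

For image-finite models over a linear and complete residuated lattice with a right-continuous multiplication, the Hennessy--Milner theorem for fuzzy directed simulations follows from a short induction and one propositional lemma. The back condition needs no construction of its own, since it comes from the same identity as the forth condition. The multiplication by constants used in that lemma cannot be removed from the language unless $\otimes$ is the meet.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:pres}]
For an action $\alpha$, taking joins in~\eqref{eq:forth} and~\eqref{eq:back} gives
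\begin{equation}\label{eq:rel}
R^- \circ \alpha^\M \leq \alpha^\Mp \circ R^-, \qquad R \circ \alpha^\Mp \leq \alpha^\M \circ R.
\end{equation}
These inequalities extend to all positive programs. Indeed, for a fixed $S$, the pairs $\tuple{A,B}$ with $S \circ A \leq B \circ S$ include the pair of identity relations. They are closed under joins by distributivity, and under composition because $S \circ A_1 \circ A_2 \leq B_1 \circ S \circ A_2 \leq B_1 \circ B_2 \circ S$.

By~\eqref{eq:adj}, the theorem says that $R(x,x') \otimes \varphi^\M(x) \leq \varphi^\Mp(x')$ for all $x,x'$, or equivalently that $\varphi^\M \circ R \leq \varphi^\Mp$. We use induction on $\varphi$. For constants we have $R(x,x') \otimes a \leq a$, and for propositions we have~\eqref{eq:atom}.
\begin{itemize}
\item Propositional constructors. Put $c = R(x,x')$. If $c \otimes s \leq s'$ and $c \otimes t \leq t'$, then
\begin{align*}
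c \otimes (s \wedge t) &\leq s' \wedge t', & c \otimes (a \otimes s) &\leq a \otimes s',\\
c \otimes (s \vee t) &\leq s' \vee t', & c \otimes (a \fto s) &\leq (a \fto s'),
\end{align*}
the last because $c \otimes (a \fto s) \otimes a \leq c \otimes s \leq s'$.

\item Case $\varphi = \tuple{\alpha}\psi$. By~\eqref{eq:rel} and the induction hypothesis,
\[
\varphi^\M \circ R \;=\; R^- \circ \alpha^\M \circ \psi^\M \;\leq\; \alpha^\Mp \circ R^- \circ \psi^\M \;\leq\; \alpha^\Mp \circ \psi^\Mp \;=\; \varphi^\Mp.
\]

\item Case $\varphi = [\alpha]\psi$. By~\eqref{eq:rel}, \eqref{eq:box} and the induction hypothesis,
\[
\varphi^\M \circ R \circ \alpha^\Mp \;\leq\; \varphi^\M \circ \alpha^\M \circ R \;\leq\; \psi^\M \circ R \;\leq\; \psi^\Mp.
\]
Hence $\varphi^\M \circ R \leq \varphi^\Mp$, by~\eqref{eq:box} for $\Mp$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
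Let $m$ be the infimum in the statement. If $\theta \in \Pos$ and $f \leq \theta^\M$, then $f \circ Z \leq \theta^\M \circ Z \leq \theta^\Mp$ by the definition of $Z$. Hence $f \circ Z \circ g \leq m$.

For the converse, let $Y$ and $Y'$ be the supports of $f$ and $g$. Choose any $\varphi_{yy'} \in \Pos$ for each $\tuple{y,y'} \in Y \times Y'$, and consider the formula
\[
\theta \;=\; \bigvee_{y \in Y}\Big(f(y) \otimes \bigwedge_{y' \in Y'}\big(\varphi_{yy'}^\M(y) \to \varphi_{yy'}\big)\Big) \;\in\; \Pos.
\]
The conjunction indexed by $y$ has value $1$ at $y$, so $f \leq \theta^\M$. When evaluating $\theta$ at $y' \in Y'$, keep only the conjuncts indexed by $y'$. This gives
\[
m \;\leq\; \theta^\Mp \circ g \;\leq \bigvee_{\tuple{y,y'} \in Y \times Y'} f(y) \otimes \big(\varphi_{yy'}^\M(y) \fto \varphi_{yy'}^\Mp(y')\big) \otimes g(y').
\]
Each choice $\varphi_{yy'}$ affects just one term of this finite join, and $m$ depends on none of them. Take the infimum over these choices, one at a time. By~\eqref{eq:cont}, with $b$ the join of the other terms, each step replaces the middle factor of one term by $Z(y,y')$. After the last step, $m \leq f \circ Z \circ g$.
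\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HM}]
By Theorem~\ref{thm:pres}, every fuzzy directed simulation lies below $Z$. Since $\Sigma_P \subseteq \Pos$, the relation $Z$ satisfies~\eqref{eq:atom}. Fix $\varrho$, $x$ and $x'$, and put $c = Z(x,x')$, so that $c \otimes \varphi^\M(x) \leq \varphi^\Mp(x')$ for all $\varphi \in \Pos$.
\begin{itemize}
\item Forth. Given $y$, take $f = \{y\!:\!1\}$ and $g = \varrho^\Mp(x',\cdot)$. If $\theta \in \Pos$ and $f \leq \theta^\M$, then
\[
c \otimes \varrho^\M(x,y) \;\leq\; c \otimes (\tuple{\varrho}\theta)^\M(x) \;\leq\; (\tuple{\varrho}\theta)^\Mp(x') \;=\; \theta^\Mp \circ g.
\]
Lemma~\ref{lem:key} gives $c \otimes \varrho^\M(x,y) \leq f \circ Z \circ g = \bigvee_{y'} \varrho^\Mp(x',y') \otimes Z(y,y')$.

\item Back. Given $y'$, take $f = \varrho^\M(x,\cdot)$ and $g = \{y'\!:\!1\}$. If $\theta \in \Pos$ and $f \leq \theta^\M$, then $([\varrho]\theta)^\M(x) = 1$, and so
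\[
c \otimes \varrho^\Mp(x',y') \;\leq\; ([\varrho]\theta)^\Mp(x') \otimes \varrho^\Mp(x',y') \;\leq\; \theta^\Mp(y') \;=\; \theta^\Mp \circ g.
\]
Lemma~\ref{lem:key} gives $c \otimes \varrho^\Mp(x',y') \leq f \circ Z \circ g = \bigvee_{y} \varrho^\M(x,y) \otimes Z(y,y')$.
\end{itemize}
By image-finiteness, the lemma applies in both cases and each join has only finitely many non-zero terms. As $L$ is a chain, both joins are attained. Thus $Z$ satisfies~\eqref{eq:forth} and~\eqref{eq:back}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tensor}]
Some $a \in L$ has $a \otimes a < a$, for otherwise $s \wedge t = (s \wedge t) \otimes (s \wedge t) \leq s \otimes t \leq s \wedge t$ for all $s,t$. Fix $\varrho \in \Sigma_A$ and $p \in \Sigma_P$, and let
\begin{align*}
\Delta^\M &= \{u,v\}, & \varrho^\M &= \{\tuple{u,v}\!:\!a\}, & p^\M &= \{v\!:\!1\},\\
\Delta^\Mp &= \{u',v'\}, & \varrho^\Mp &= \{\tuple{u',v'}\!:\!1\}, & p^\Mp &= \{v'\!:\!a\}.
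\end{align*}
All other actions and propositions have value $0$ everywhere. By~\eqref{eq:back} and~\eqref{eq:atom}, every fuzzy directed simulation $R$ satisfies $R(u,u') \leq a \otimes R(v,v') \leq a \otimes a < a$. It is therefore enough to show that $Z_0(u,u') \geq a$.

First, every positive formula $\varphi$ of $\fKx$ satisfies
\begin{equation}\label{eq:leaf}
a \wedge \varphi^\M(v) \leq \varphi^\Mp(v').
\end{equation}
We argue by induction. Constants and propositions satisfy~\eqref{eq:leaf} by inspection. A formula starting with a modality has the same value at $v$ and $v'$, since neither has a successor. The cases $\wedge$ and $\vee$ follow from the distributivity of a chain. The case $b \to \psi$ follows from~\eqref{eq:adj} and
\[
b \otimes \big(a \wedge (b \fto \psi^\M(v))\big) \;\leq\; a \wedge \psi^\M(v) \;\leq\; \psi^\Mp(v').
\]

A second induction shows that $a \otimes \varphi^\M(u) \leq \varphi^\Mp(u')$ for the same formulas. Constants, propositions, and formulas starting with a modality for an action other than $\varrho$ have equal values at $u$ and $u'$. The propositional constructors are handled as in the proof of Theorem~\ref{thm:pres}, with $c = a$. Finally, let $\varphi$ be $\tuple{\varrho}\psi$ or $[\varrho]\psi$. Then $\varphi^\Mp(u') = \psi^\Mp(v')$, while $\varphi^\M(u)$ is $a \otimes \psi^\M(v)$ or $a \fto \psi^\M(v)$, respectively. In either case~\eqref{eq:leaf} gives
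\[
a \otimes \varphi^\M(u) \;\leq\; a \wedge \psi^\M(v) \;\leq\; \psi^\Mp(v') \;=\; \varphi^\Mp(u').
\]
Hence $Z_0(u,u') \geq a$.
\end{proof}

\end{document}
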